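# Rotating Constraint Ownership Makes Sensitivity-Based Distributed Programming Converge for Arbitrary Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based distributed programming (SBDP) assigns each coupled constraint to one agent for the whole run, and it can diverge under strong coupling. A known remedy transforms the primal-dual update. We ask whether changing the assignment is enough. There is a strongly convex quadratic program on which every fixed assignment diverges. A rotating assignment, however, always works. If the agents take on constraints with frequencies proportional to squared volumes of their own Jacobian blocks, the damped, untransformed update converges locally and linearly to any regular minimizer of a non-convex program. The rate bound has no explicit dependence on the number of agents. For scalar agents, the rotation can be arranged so that each constraint has exactly one owner in every iteration. Finally, we show that up to a rescaling of the constraints, every local rule that always works has the same mean step as the squared-volume rule.

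## I. Introduction

A constraint that couples several subsystems often has no natural owner. A budget, for instance, restricts every subsystem that draws on it. A primal decomposition method must nevertheless decide which agent enforces the constraint.

In SBDP [1]–[3], each agent solves a small nonlinear program (NLP) subject to its own constraints. All other constraints enter its objective through first-order sensitivities. Local convergence is known under a diagonal dominance condition [2], and damping does not remove the need for some such condition [1]. The method SBDP+ of [1] restores convergence by multiplying each local step with a matrix of first and second derivatives. Under the standard second-order condition, it also adds a correction that is exchanged between neighbors. Other methods give up hard local constraints and use augmented Lagrangians [5], [6]. The variants of SBDP in [1]–[4] all treat the ownership of constraints as given, although [2] mentions repartitioning as a possible remedy.

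We ask whether the choice of ownership alone can make the damped SBDP update converge, and obtain four answers.

1. No fixed ownership suffices in general (Example 1).
2. A periodic or random ownership, which each agent computes from its own Jacobian block, suffices at every regular minimizer (Theorems 1 and 2). No diagonal dominance or transformation is required, and no admissible assignment has to be supplied.
3. For scalar agents, it suffices to cycle through ordinary decompositions in the sense of [1] (Theorem 3).
4. The mean step of the rule in item 2 is forced (Theorem 4).

The closest earlier work is the doubly stochastic Gauss–Seidel method of Razaviyayn, Hong, Reyhanian and Luo [7]; see [8] for a block version. For linear equations, they release the pairing of equations and variables. They show that uniform sampling of pairs can diverge, whereas sampling by squared coefficients converges. That idea is theirs. The new parts here are the treatment of NLPs with multipliers, indefinite Hessians and exact block solves, the one-owner schedules, and the uniqueness theorem. We also use the classical identity between volume sampling and least squares [9], [10], and the principle of stabilizing a switched system through a stable convex combination [11].

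Section II states the problem, Section III develops the method, and Section IV analyzes it. Section V treats exact ownership and uniqueness, and Section VI concludes. Proofs are in the Appendix.

*Notation:* Norms are Euclidean or spectral. The matrix $E_S$ selects the rows in $S$, and $U_S=E_SU$. Unit vectors are $e_k$. A matrix is *positive stable* if all its eigenvalues have positive real part.

## II. Problem Statement

Agents $i=1,\dots,M$ with variables $x_i\in\mathbb R^{n_i}$ jointly solve
$$
\min_x\ \sum_i f_i(x)\quad\text{s.t.}\quad c_k(x)=0\ \ (k\in\mathcal K_{=}),\qquad c_k(x)\le0\ \ (k\in\mathcal K_{\le}). \tag{1}
$$
All functions are $C^3$, and $x\in\mathbb R^n$. The constraints are not grouped by agents. We write $L=\sum_if_i+\sum_k\lambda_kc_k$ and $p=(x,\lambda)$.

Let $p^*$ be a Karush–Kuhn–Tucker (KKT) point. Let $\mathcal A=\{1,\dots,m\}$ index the equalities and active inequalities, and let $J=[J_1,\dots,J_M]\in\mathbb R^{m\times n}$ be their Jacobian at $x^*$, split by agents. Put $J_{i,S}=E_SJ_i$ and $H=\nabla^2_{xx}L(p^*)$.

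**Assumption 1.** The point $p^*$ is regular: the active inequalities have positive multipliers, $J$ has full row rank, and $t^\top Ht\ge\sigma\|t\|^2$ for all $t\in\ker J$ and some $\sigma>0$.

Following [1], a *constraint compatible decomposition* (CCD) is a partition $\mathcal A=S_1\cup\dots\cup S_M$ in which every $J_{i,S_i}$ has full row rank.

Near $p^*$, an inequality belongs to $\mathcal A$ exactly when $c_k(x)+\lambda_k>0$. Each remaining inequality stays with one fixed agent, and its multiplier is initialized at zero. It never binds near $p^*$ and its multiplier stays zero, so we omit it from the notation.

## III. Algorithmic Development

### A. Local NLPs for a variable constraint set

Suppose that agent $i$ holds the set $S\subset\mathcal A$ and uses the penalty $\rho$. At the iterate $p^q$, it solves
$$
\begin{aligned}
\min_{s_i}\ \ &f_i(x_i^q+s_i,x_{-i}^q)+\tfrac\rho2\|s_i\|^2+s_i^\top\nabla_{x_i}\Big(\sum_{j\ne i}f_j+\sum_{k\notin S}\lambda_k^qc_k\Big)(x^q)\\
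\text{s.t.}\ \ &c_k(x_i^q+s_i,x^q_{-i})=0\ \text{ or }\le0,\qquad k\in S,
\end{aligned}\tag{2}
$$
where each constraint keeps its type from (1). As in [1], we take the local solution near $s_i=0$ and denote its multipliers by $\nu_{ik}$. With $S_i^q$ the set held in iteration $q$, the update is
$$
x_i^{q+1}=x_i^q+\alpha s_i^q,\qquad \lambda_k^{q+1}=\lambda_k^q+\alpha\sum_{i:\,k\in S_i^q}(\nu_{ik}^q-\lambda_k^q).\tag{3}
$$

### B. Relation to SBDP and the limits of fixed ownership

If the sets $S_i^q$ form a fixed CCD, then (2)–(3) is damped SBDP. The divergent two-constraint example of [1] is repaired by swapping the two owners. The next example cannot be repaired in this way.

**Example 1.** Consider scalar agents $0,\dots,\ell$ and the consensus problem with a budget
$$
\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad c_0=x_1+\dots+x_\ell=0,\qquad c_j=x_j-x_0=0\quad(1\le j\le\ell).
$$
Assumption 1 holds. In a CCD, each agent owns exactly one constraint, and that constraint contains its variable. If $c_0$ goes to agent $j$, then $c_j$ must go to agent $0$, and every other $c_l$ must go to agent $l$.

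The local constraints determine the steps. With $y=\sum_{l\ne0,j}x_l$, a full step is
$$
(x_j,\ x_0,\ y)\mapsto(-y,\ x_j,\ (\ell-1)x_0).
$$
This map has the eigenvalue $\zeta=(\ell-1)^{1/3}e^{\mathrm i\pi/3}$. For $\ell\ge10$ we have $\operatorname{Re}\zeta>1$, so $|1+\alpha(\zeta-1)|>1$ for all $\alpha>0$. Hence damped SBDP is unstable for every CCD, every step size and all penalties. The instability persists under small changes of the nonzero coefficients.

### C. Modes and frequencies

Let $\mathcal B_i$ be the family of maximal sets of linearly independent rows of $J_i$, called *bases*. In each iteration, agent $i$ is in one of the following *modes*:

- It *holds* a basis $S\in\mathcal B_i$ and uses a fixed penalty $\rho=\rho_i$.
- It is *free*: it uses $S=\emptyset$ and the large penalty $\rho=1/\epsilon$.

The free mode is needed in general. An agent that holds $n_i$ constraints cannot move at a feasible point, even if that point is not optimal.

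A family $\pi=(\pi_i)$ of probability vectors on the modes prescribes how often each mode is used. The *volume rule* with parameter $\theta\in(0,1)$ is
$$
\pi_i(S)=\theta\,\frac{\det(J_{i,S}J_{i,S}^\top)}{\sum_{S'\in\mathcal B_i}\det(J_{i,S'}J_{i,S'}^\top)},\qquad \pi_i(\text{free})=1-\theta.\tag{4}
$$
It depends only on the agent's own block $J_i$.

### D. Distributed algorithm

**Algorithm 1** (SBDP with rotating ownership, agent $i$, iteration $q$).

1. Read the current mode from a periodic list, or draw it at random.
2. Exchange the iterates and sensitivities that appear in (2).
3. Solve (2).
4. Send $\nu_{ik}^q-\lambda_k^q$ to the agent that stores $\lambda_k$, and apply (3).

An agent must be able to evaluate the constraints it holds. This uses only neighbor data if the agents in each constraint are mutually adjacent. Otherwise, the agent that stores $c_k$ can send its linearization instead. The analysis is then unchanged, except that the curvature of $c_k$ drops out of $B_{i,S}$ below.

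## IV. Algorithmic Analysis

### A. Preliminaries

As in [1], the penalties must make the local problems well posed.

**Assumption 2.** For all $i$ and $S\in\mathcal B_i$,
$$
B_{i,S}:=\nabla^2_{x_ix_i}\Big(f_i+\sum_{k\in S}\lambda_k^*c_k\Big)(x^*)+\rho_iI\succ0 .
$$

This holds whenever the $\rho_i$ are large. Define the central and local KKT matrices by
$$
N=\begin{bmatrix}H&J^\top\\J&0\end{bmatrix},\qquad
N_{i,S}=\begin{bmatrix}B_{i,S}&J_{i,S}^\top\\J_{i,S}&0\end{bmatrix},\qquad
N_{i,S}^{-1}=:\begin{bmatrix}G_{i,S}&R_{i,S}\\R_{i,S}^\top&-Y_{i,S}\end{bmatrix}.
$$
In the free mode, only the block $G_{i,\rm free}=(\nabla^2_{x_ix_i}f_i(x^*)+I/\epsilon)^{-1}$ is present.

Let $d$ be the largest number of agents with a nonzero block in one row of $J$. Let $\Gamma\ge1$ be an upper bound on
$$
\|H\|,\quad\|J\|,\quad1/\sigma,\quad d,\quad\|\nabla^2_{x_ix_i}f_i(x^*)\|,\quad\|N_{i,S}^{-1}\|\ \ (S\in\mathcal B_i).
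$$
We always take $\epsilon\le1/(2\Gamma)$, so that
$$
\tfrac23\epsilon I\preceq G_{i,\rm free}\preceq2\epsilon I.\tag{5}
$$

**Lemma 1.** Under Assumptions 1 and 2, Algorithm 1 is well defined near $p^*$. The error $\Delta p=p-p^*$ satisfies
$$
\Delta p^{q+1}=\Delta p^q-\alpha\Psi_qN\Delta p^q+\alpha\,O(\|\Delta p^q\|^2),\tag{6}
$$
where $\Psi_q$ is the sum of the agents' current local inverses, each placed at the coordinates of $x_i$ and $\lambda_{S_i^q}$. For $S\in\mathcal B_i$, we have $G_{i,S}\succeq0$, $J_iG_{i,S}=0$ and $J_{i,S}R_{i,S}=I$.

*Proof:* See Appendix A.

Averaging $\Psi_q$ with the frequencies $\pi$ gives
$$
\Psi=\begin{bmatrix}G&X\\X^\top&-Y\end{bmatrix},
$$
where $G\succeq0$ is block diagonal and $X$ has the block rows $\sum_S\pi_i(S)R_{i,S}E_S$.

For a basis $S$, there is a unique matrix $Z_{i,S}$ with $J_i=Z_{i,S}J_{i,S}$. It satisfies $Z_{i,S}=J_iR_{i,S}$. Hence the *ownership matrix*
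$$
A:=JX=\sum_i\sum_{S\in\mathcal B_i}\pi_i(S)\,Z_{i,S}E_S\tag{7}
$$
depends only on $J$ and $\pi$. The Hessian and the penalties do not enter it.

### B. Local convergence

Convergence follows from two conditions on the frequencies.

- **(C1)** $A$ is positive stable.
- **(C2)** $\pi_i(\text{free})>0$ for each agent $i$ such that $t_i\ne0$ for some $t\in\ker J$.

Let $\theta_0$ be the smallest frequency in (C2), or $1$ if there is no such agent. Let $\Lambda_1,\Lambda_2\succ0$ solve
$$
\Lambda_1A+A^\top\Lambda_1=2I,\qquad \Lambda_2A^\top+A\Lambda_2=2I.
$$
From now on, $\Gamma$ also bounds $\|A^{-1}\|$, $\|\Lambda_1\|$, $\|\Lambda_2\|$ and $1/\theta_0$.

**Lemma 2.** Let Assumptions 1 and 2, (C1) and (C2) hold. There are constants $\bar\epsilon,\kappa_0,C_0>0$, depending only on $\Gamma$, and a quadratic form $V$ such that, for all $\epsilon\le\bar\epsilon$ and all $\Delta p$,
$$
C_0^{-1}\|\Delta p\|^2\le V(\Delta p)\le C_0\|\Delta p\|^2,\qquad
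\nabla V(\Delta p)^\top\Psi N\Delta p\ge2\kappa_0\epsilon\,V(\Delta p).
$$

*Proof:* See Appendix B.

Call frequencies *$\delta$-accurate* if, for every agent, they are within $\delta$ of $\pi_i$ in the $\ell_1$ norm.

**Theorem 1.** Under the hypotheses of Lemma 2, fix $\epsilon\le\bar\epsilon$ and put $\kappa=\kappa_0\epsilon$. There are $\bar\alpha,\delta>0$, depending only on $\Gamma$ and $\epsilon$, and a level $v_0>0$, such that the following holds whenever $V(\Delta p^0)\le v_0$.

i) Suppose that the empirical frequencies in each window $jT\le q<(j+1)T$ are $\delta$-accurate and that $0<\alpha\le\bar\alpha/T$. Then
$$
V(\Delta p^{jT})\le(1-\kappa\alpha T)^j\,V(\Delta p^0),
$$
and $p^q\to p^*$ R-linearly.

ii) Suppose that the modes are drawn independently across iterations with $\delta$-accurate marginals and that $0<\alpha\le\bar\alpha$. The draws of different agents may be dependent. Then, with probability at least $1-V(\Delta p^0)/v_0$,
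$$
V(\Delta p^q)\le v_0(1-\kappa\alpha)^q\quad\text{for all }q.
$$

For equality-constrained quadratic programs, $v_0$ is arbitrary, so convergence is global.

*Proof:* See Appendix C.

It remains to find frequencies that satisfy (C1). The volume rule does so because it averages the oblique projections in (7) to orthogonal ones. The identity is classical [9], [10].

**Lemma 3.** Under (4), $A=\theta\sum_i\Pi_i$, where $\Pi_i$ is the orthogonal projector onto the range of $J_i$.

*Proof:* See Appendix D.

**Theorem 2.** Under Assumptions 1 and 2, the volume rule satisfies (C1) and (C2), so Theorem 1 applies. The constants $\bar\epsilon,\bar\alpha,\delta,\kappa$ can be chosen in terms of $\theta$, $\sigma$, $d$, $\|H\|$, $\|J\|$, the smallest singular value $\sigma_{\min}(J)$, and the local bounds on $\|\nabla^2_{x_ix_i}f_i(x^*)\|$ and $\|N_{i,S}^{-1}\|$. They do not otherwise depend on the number of agents.

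*Proof:* See Appendix D.

**Remark 1.** Theorem 2 allows a schedule in which no constraint ever has two holders. Color the agents with at least two colors so that agents sharing a constraint have different colors. In each iteration, let one color class hold bases while all other agents are free. If the colors are used equally often, this realizes (4) with $\theta$ equal to the reciprocal of their number.

### C. Choice of the parameters

One first chooses $\rho_i$ and $\theta$, then $\epsilon$, and finally $\alpha$. Rounding (4) gives a $\delta$-accurate periodic list for any period $T\ge(\max_i|\mathcal B_i|+1)/\delta$.

The frequencies can be computed at $x^0$ instead of $x^*$. To do so, discard the row sets whose Gram determinant is below a threshold smaller than all nonzero Gram determinants at $x^*$. For $x^0$ near $x^*$, the maximal remaining sets are exactly the bases, and (4) is $\delta$-accurate by continuity.

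## V. Exact Ownership and Uniqueness of the Rule

### A. One owner per constraint

Under the volume rule, a constraint may temporarily have no holder. For scalar agents this can be avoided. Every iteration is then an ordinary damped SBDP step, with penalty $1/\epsilon$ for the agents that own no active constraint.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $n_i=1$ for all $i$. There is a probability distribution on the CCDs whose frequencies satisfy (C1) and (C2). Consequently, damped SBDP along a suitable periodic sequence of CCDs converges locally and R-linearly for sufficiently small $\epsilon$ and then sufficiently small $\alpha$.

*Proof:* See Appendix E.

Any NLP can be put in this form by treating each variable as an agent. The distribution comes from a matrix scaling of the squared Jacobian entries, so computing it requires coordination between agents.

**Example 1 (cont.).** Pass the budget constraint around the agents $1,\dots,\ell$ in turn. With $\bar x=\frac1\ell\sum_{j\ge1}x_j$, the mean steps are
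$$
s_j=-\bar x-(1-1/\ell)(x_j-x_0),\qquad s_0=\bar x-x_0 .
$$
Thus the eigenvalues of $XJ$, and hence of $A$, are $1-1/\ell$ and the two roots of $z^2-(3-1/\ell)z+1$. For all $\ell\ge2$, they lie in $[0.38,\,2.62]$. Condition (C2) is void because $\ker J=\{0\}$. For $\ell\ge10$, each of the $\ell$ decompositions therefore diverges, while cycling through them converges for small $\alpha$.

### B. The mean step is forced

Could agents choose their constraints uniformly, or prefer the largest coefficient? To decide this, it suffices to test rules on the problems
$$
\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad Jx=0,\qquad J\in\mathbb R^{m\times m}\text{ invertible},\tag{8}
$$
for which no free mode is needed.

Fix $m$. A *local rule* assigns to each full-column-rank matrix $U$ with $m$ rows a probability distribution $\pi_U$ on its bases. No continuity is assumed. The mean step of an agent with block $U$ is $-X(U)Jx$, where
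$$
X(U)=\sum_S\pi_U(S)\,U_S^{-1}E_S .
$$
Let the bases be drawn independently across iterations. Call the rule *universal* if, for every problem (8) and every division of its variables among agents, some $\alpha>0$ gives $\mathbb E\,x^q\to0$ for all $x^0$.

**Theorem 4.** Let $m\ge3$. A local rule is universal if and only if there is a diagonal matrix $W=\operatorname{diag}(w_k)\succ0$ such that
$$
X(U)=(U^\top WU)^{-1}U^\top W\qquad\text{for all }U.\tag{9}
$$
In particular, a scalar agent with column $u$ must choose constraint $k$ with probability $w_ku_k^2/\sum_lw_lu_l^2$.

*Proof:* See Appendix F.

By Lemma 3, (9) is the mean step of volume sampling applied to the rescaled constraints $\sqrt{w_k}\,c_k$. For scalar agents, the uniform rule, the greedy rule and every power law with an exponent other than two therefore fail on some problem.

### C. Summary of convergence results

All entries assume a regular minimizer and well-posed local problems.

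| Method | Ownership | Update | Further hypotheses |
|---|---|---|---|
| SBDP [2] | fixed | full step | given CCD, diagonal dominance |
| SBDP+ [1] | fixed | transformed and corrected | given CCD |
| Theorem 2 | rotating, at most one holder if desired | damped | none |
| Theorem 3 | rotating, exactly one owner | damped | scalar agents |

## VI. Conclusion

Under strong coupling, SBDP can diverge for every fixed ownership of the constraints. Rotating the ownership restores local linear convergence at every regular minimizer without transforming the update, and the mean step of a universal local rule is essentially unique.

The guarantees concern small step sizes, and we do not claim an advantage over SBDP+ in speed or communication. One question remains open: we do not know whether Theorem 3 extends to agents with several variables that are not split into scalar agents. By Theorem 1, it would suffice to find a distribution on the CCDs whose suitably defined mean iteration is stable. For invertible $J$, this amounts to making (7) positive stable.

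## Appendix

### A. Proof of Lemma 1

Fix an agent and a mode, and put $L_{i,S}(x,\nu)=f_i(x)+\nu^\top c_S(x)$. With the constraints in $S$ treated as equalities, the KKT equations of (2) are
$$
\begin{aligned}
\nabla_{x_i}L(p)+\nabla_{x_i}L_{i,S}(x_i+s,x_{-i},\nu)-\nabla_{x_i}L_{i,S}(x,\lambda_S)+\rho s&=0,\\
c_S(x_i+s,x_{-i})&=0 .
\end{aligned}
$$
They are $C^2$ in $p$ and $y=(s,\nu-\lambda_S)$. At $y=0$, their left sides equal $(\nabla_{x_i}L(p),c_S(x))$. This vector vanishes at $p^*$, and its linearization consists of the corresponding entries of $N\Delta p$.

The Jacobian with respect to $y$ at $(0,p^*)$ is the local KKT matrix. It is invertible because its Hessian block is positive definite and $J_{i,S}$ has full row rank. The implicit function theorem gives a locally unique $C^2$ solution $y(p)$.

By continuity, the multipliers of the held inequalities stay positive, the omitted inequalities stay inactive, and the local Hessian stays positive definite. The solution is therefore a strict local minimizer of (2). Inserting its first-order expansion in (3) gives (6). There are finitely many modes, so the neighborhood and the remainder bound can be chosen uniformly.

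Finally, $N_{i,S}N_{i,S}^{-1}=I$ gives $J_{i,S}G_{i,S}=0$, $J_{i,S}R_{i,S}=I$ and $G_{i,S}=G_{i,S}B_{i,S}G_{i,S}\succeq0$. The rows of $J_{i,S}$ span the row space of $J_i$, so $J_iG_{i,S}=0$. ∎

### B. Proof of Lemma 2

Here and in Appendix C, $C\ge1$ denotes constants that depend only on $\Gamma$.

Each coordinate of $p$ is used by at most $d$ agents, and the local inverses are symmetric with norm at most $\Gamma$. Estimating quadratic forms therefore gives
$$
\|\Psi_q\|,\ \|\Psi\|\le d\Gamma,\qquad\|\Psi'-\Psi\|\le d\Gamma\delta,\tag{10}
$$
where $\Psi'$ is the average under any $\delta$-accurate frequencies.

Let $D$ be the coordinate projector onto the blocks of the agents named in (C2), so that $Dt=t$ on $\ker J$. By (5) and Lemma 1,
$$
G\succeq\tfrac23\epsilon\theta_0D,\qquad\|JG^{1/2}\|^2=\|JGJ^\top\|\le2\epsilon\|J\|^2.\tag{11}
$$

*Step 1: coordinates.* Put $P=I-XA^{-1}J$. Then $JP=0$, $PX=0$, and $Pt=t$ on $\ker J$. Define
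$$
F=H\Delta x+J^\top\Delta\lambda,\quad r=J\Delta x,\quad t=P\Delta x,\quad\eta=A^{-\top}X^\top F,\quad w=P^\top Ht .
$$
The error is recovered from $(r,t,\eta)$ through
$$
\Delta x=t+XA^{-1}r,\qquad\Delta\lambda=\eta-A^{-\top}X^\top H\Delta x.\tag{12}
$$
Hence $\|r\|^2+\|t\|^2+\|\eta\|^2$ and $\|\Delta p\|^2$ agree up to a factor $C$.

We have $F=P^\top F+J^\top\eta$ and $P^\top J^\top=0$, which gives
$$
F=w+P^\top HXA^{-1}r+J^\top\eta .
$$
Set $\omega=\|G^{1/2}w\|$ and $\psi=\|G^{1/2}F\|$. By (11),
$$
\|G^{1/2}(F-w)\|^2\le C\|r\|^2+C\epsilon\|\eta\|^2.\tag{13}
$$
Moreover, $\sigma\|t\|^2\le t^\top Ht=t^\top w=t^\top Dw\le\|t\|\,\|Dw\|$. Together with (11), this yields
$$
\omega^2\ge\tfrac23\epsilon\theta_0\sigma^2\|t\|^2.\tag{14}
$$

*Step 2: three inequalities.* Along the flow $\frac{d}{d\tau}\Delta p=-\Psi N\Delta p$, we have $\Delta\dot x=-GF-Xr$ and $\Delta\dot\lambda=-A^\top\eta+Yr$. Therefore
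$$
\dot r=-Ar-JGF,\qquad\dot t=-PGF,\qquad\dot\eta=-A^\top\eta+Yr-A^{-\top}X^\top H(GF+Xr).
$$
Let
$$
V_1=\tfrac12r^\top\Lambda_1r,\qquad V_2=\tfrac12t^\top Ht,\qquad V_3=\tfrac12\eta^\top\Lambda_2\eta .
$$
Note that $\|JGF\|\le C\sqrt\epsilon\,\psi$ and $\|GF\|\le C\psi$. Also,
$$
\dot V_2=-w^\top GF=-\tfrac12\big(\omega^2+\psi^2-\|G^{1/2}(F-w)\|^2\big).
$$
Young's inequality and (13) now give, with one common constant $C\ge1$,
$$
\begin{aligned}
\dot V_1&\le-\tfrac12\|r\|^2+C\epsilon\psi^2,\\
\dot V_2&\le-\tfrac12\omega^2-\tfrac12\psi^2+C\|r\|^2+C\epsilon\|\eta\|^2,\\
\dot V_3&\le-\tfrac12\|\eta\|^2+C\|r\|^2+C\psi^2 .
\end{aligned}
$$

*Step 3: combination.* Take
$$
V=12C^2V_1+4CV_2+V_3,\qquad\bar\epsilon=\min\{1/(16C^2),\,1/(2\Gamma)\}.
$$
For $\epsilon\le\bar\epsilon$, the coefficient of $\psi^2$ in the resulting bound on $\dot V$ is $12C^3\epsilon-C\le0$. It follows that
$$
\dot V\le-\|r\|^2-\tfrac14\|\eta\|^2-2\omega^2 .
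$$
The Lyapunov equations imply $\Lambda_1,\Lambda_2\succeq I/\|A\|$, and $V_2\ge\frac\sigma2\|t\|^2$. By (12), $V$ is comparable to $\|\Delta p\|^2$. By (14), $\dot V\le-2\kappa_0\epsilon V$ for some $\kappa_0>0$ that depends only on $\Gamma$. ∎

### C. Proof of Theorem 1

Let $C'\|\Delta p\|^2$ bound the remainder in (6) on a ball around $p^*$. For equality-constrained quadratic programs, $C'=0$ and the ball is the whole space. Take $\bar\alpha,\delta\le1$.

i) Consider the first window, with $v_0$ small. Since $\alpha T\le1$, (6), (10) and induction show that for $q\le T$ the iterates stay in the ball and satisfy
$$
\|\Delta p^q\|\le C\|\Delta p^0\|,\qquad\|\Delta p^q-\Delta p^0\|\le C\alpha T\|\Delta p^0\|.
$$
Summing (6) over the window and using (10) gives
$$
\Delta p^T=\Delta p^0-\alpha T\,\Psi N\Delta p^0+\alpha T\xi,\qquad\|\xi\|\le C\big(\delta+\alpha T+C'\|\Delta p^0\|\big)\|\Delta p^0\|.
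$$
Expanding the quadratic form and applying Lemma 2, we obtain
$$
V(\Delta p^T)\le\Big(1-\alpha T\big[2\kappa-C(\delta+\alpha T+C'\|\Delta p^0\|)\big]\Big)V(\Delta p^0).\tag{15}
$$
Choose $\delta$, $\bar\alpha$ and $v_0$ so that the square bracket is at least $\kappa$ and $\kappa\bar\alpha<1$. The argument then repeats in every window. The bound on the iterates inside a window gives R-linear convergence.

ii) Expand $V(\Delta p^{q+1})$ using (6) and take the expectation given the past. By (10), this gives (15) with $T=1$ for the conditional expectation, as long as $V(\Delta p^q)\le v_0$.

Let $\tau$ be the first index with $V(\Delta p^\tau)>v_0$. Then
$$
V(\Delta p^{q\wedge\tau})\,(1-\kappa\alpha)^{-(q\wedge\tau)}
$$
is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $v_0$ with probability at most $V(\Delta p^0)/v_0$. Outside this event, $\tau=\infty$ and the claimed bound holds. ∎

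### D. Proofs of Lemma 3 and Theorem 2

An agent with $J_i=0$ contributes nothing to $A$. Otherwise, write $J_i=QK$, where $Q$ has orthonormal columns and $K$ has full row rank. For a basis $S$,
$$
Z_{i,S}=QQ_S^{-1},\qquad\det(J_{i,S}J_{i,S}^\top)=\det(Q_S)^2\det(KK^\top).
$$
By the Cauchy–Binet formula, $\sum_S\det(Q_S)^2=1$. Hence $\pi_i(S)=\theta\det(Q_S)^2$.

Let $Q^{(j)}$ be $Q$ with column $j$ replaced by a vector $r$. Cramer's rule and the Cauchy–Binet formula give
$$
\sum_S\det(Q_S)^2\,[Q_S^{-1}r_S]_j=\sum_S\det Q_S\,\det Q^{(j)}_S=\det(Q^\top Q^{(j)})=[Q^\top r]_j .
$$
Therefore $\sum_S\pi_i(S)Z_{i,S}E_S=\theta QQ^\top=\theta\Pi_i$, which proves Lemma 3.

Since $\Pi_i\succeq J_iJ_i^\top/\|J\|^2$, the matrix $A$ is symmetric and
$$
A\succeq\theta\,\frac{JJ^\top}{\|J\|^2}\succeq\theta\,\frac{\sigma_{\min}(J)^2}{\|J\|^2}\,I .
$$
Thus (C1) holds with $\Lambda_1=\Lambda_2=A^{-1}$, and (C2) holds with $\theta_0\ge1-\theta$. The quantities listed in Theorem 2 therefore determine a valid $\Gamma$. ∎

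### E. Proof of Theorem 3

A *matching* of a square matrix is a selection of nonzero entries, one in each row and each column. We use three standard facts.

- A matrix with a matching can be brought to block triangular form by row and column permutations, with square diagonal blocks, so that a nonzero entry belongs to some matching exactly when it lies in a diagonal block [12, Ch. 4].
- If a nonzero nonnegative square matrix has every positive entry in some matching, then positive row and column scalings make it doubly stochastic [13].
- A doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem).

Append $n-m$ rows without zero entries to $J$ so that the result $\hat J$ is invertible. Let $\tilde J$ retain the entries of $\hat J$ that belong to some matching. After permutation, $\hat J$ is block triangular and $\tilde J$ is its block diagonal part. The diagonal blocks are invertible.

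Choose $a_k,b_i>0$ such that $\pi_{ki}=a_k\tilde J_{ki}^2b_i$ is doubly stochastic. Birkhoff's theorem gives a distribution on the matchings of $\hat J$ with these marginals. Each matching defines a CCD: agent $i$ owns its row $k$ if $k\le m$, and it is free otherwise.

*Condition (C1).* We have $Z_{i,\{k\}}=J_i/J_{ki}$. By (7), $A$ is the principal submatrix on the indices $1,\dots,m$ of
$$
\hat J\operatorname{diag}(b)\,\tilde J^\top\operatorname{diag}(a).
$$
In the permuted row order, this product is block triangular. Each diagonal block is a positive definite matrix times a positive diagonal matrix. Both properties pass to principal submatrices. Hence all eigenvalues of $A$ are real and positive.

*Condition (C2).* Suppose that $t\in\ker J$ and $t_i\ne0$. Deleting column $i$ does not lower the rank of $J$. The rows of $J$ can therefore be matched to columns other than $i$. The appended rows have no zero entries, so this extends to a matching of $\hat J$ in which column $i$ meets a row $k>m$. Thus $\pi_i(\text{free})\ge\pi_{ki}>0$.

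Rounding the weights of the matchings gives a $\delta$-accurate periodic sequence of CCDs, and Theorem 1 i) applies. ∎

### F. Proof of Theorem 4

For (8), let $X$ have the block rows $X(J_i)$. Then $\mathbb E\,x^q=(I-\alpha XJ)^qx^0$. The rule is therefore universal exactly when $XJ$ is always positive stable.

Under (9), $XJ=\operatorname{blkdiag}(J_i^\top WJ_i)^{-1}J^\top WJ$ is a product of two positive definite matrices, so it is positive stable.

Conversely, let the rule be universal. We use only the consequence $\det X\cdot\det J>0$.

*Step 1: minors.* For a column $u\ne0$, put $\phi(u)=X(u)^\top$. Then $\phi_k(u)=0$ whenever $u_k=0$, and $\phi(e_k)=e_k$.

Take $|S|$ columns whose minor on the rows $S$ is nonzero. Complete them by the vectors $e_k$, $k\notin S$, and give each column to a scalar agent. This shows:

(∗) Applying $\phi$ to each column preserves the sign of every nonzero minor.

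For minors of order one, (∗) says that $\phi_k(u)$ has the sign of $u_k$.

*Step 2: ratios.* For $u_k\ne0$ and $l\ne k$, let $\gamma_{lk}(u)=\phi_l(u)/\phi_k(u)$. For minors of order two, (∗) gives
$$
u_l/u_k<v_l/v_k\quad\Longrightarrow\quad\gamma_{lk}(u)<\gamma_{lk}(v).
$$
Hence $g_{lk}(x):=\gamma_{lk}(e_k+xe_l)$ is strictly increasing and has at most countably many discontinuities. Moreover, $\gamma_{lk}(u)=g_{lk}(u_l/u_k)$ whenever $u_l/u_k$ is a continuity point.

For distinct $j,k,l$ and $x,y\ne0$, evaluate the identity $\gamma_{jk}=\gamma_{jl}\gamma_{lk}$ at $e_k+xe_l+xye_j$. This gives
$$
g_{jk}(xy)=g_{jl}(y)\,g_{lk}(x),\tag{16}
$$
provided that all three arguments are continuity points.

Given $z\ne0$, choose $x\ne0$ such that $g_{lk}$ is continuous at $x$ and $g_{jl}$ is continuous at $z/x$. Let $y\to z/x$ from either side through values for which (16) holds. The two one-sided limits of $g_{jk}$ at $z$ then coincide. So all these functions are continuous away from $0$, and (16) holds for all $x,y\ne0$.

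*Step 3: the exponent.* Setting $x=1$ or $y=1$ in (16) shows that the normalized functions $g_{lk}/g_{lk}(1)$ all equal one function $\chi$. It is multiplicative, strictly increasing and sign preserving. Hence $\chi(x)=\operatorname{sign}(x)|x|^\beta$ for some $\beta>0$.

Put $w=\phi((1,\dots,1)^\top)$, which has positive entries. Then $g_{lk}(1)=w_l/w_k$, so $\phi(u)$ is a positive multiple of $[w_k\chi(u_k)]_k$.

For $z>0$, take the columns $(1,0,1)$, $(0,1,1)$ and $(1,1,z)$, padded with zeros. Their leading minor is $z-2$. The corresponding minor of their images is a positive multiple of $z^\beta-2$. By (∗), these have the same sign for all $z\ne2$, which forces $\beta=1$. Since $\phi(u)^\top u=1$, this proves (9) for single columns.

*Step 4: blocks.* Let $\xi^\top$ be a row of $X(U)$, and suppose that $v=W^{-1}\xi$ is not in the range of $U$. Complete $[U,v]$ to an invertible matrix $J$, and give $v$ and the added columns to scalar agents. The row $X(v)$ is proportional to $\xi^\top$, so $\det X=0$, a contradiction.

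Therefore $X(U)=KU^\top W$ for some square matrix $K$. The identity $X(U)U=I$ then gives (9). ∎
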